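# The Cost of Escaping Saddle Points with Stochastic Gradients: A Second-Order Online-to-Nonconvex Conversion and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Online-to-nonconvex conversions find stationary points at optimal, dimension-free rates, but these points may be saddles. We study the cost of second-order stationarity when only unbiased stochastic gradients are available.

For objectives on $\mathbb R^d$ with initial gap $M$, $\rho$-Lipschitz Hessian and gradient variance $\sigma^2$, the complexity is $\widetilde\Theta(d\,M\sqrt\rho\,\sigma^2\varepsilon^{-7/2})$ in high dimension. This is $d$ times the cost of first-order stationarity. The exponent of $d$ is set by the tails of the noise: it equals $p/(2p-2)$ under a $p$-th moment bound, and $1/2$ for bounded or sub-Gaussian noise. In the last case we improve the $\widetilde O(d\varepsilon^{-4})$ bound of Jin et al. (2021) to $\widetilde O(\sqrt d\,\varepsilon^{-7/2})$.

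For objectives that are merely Lipschitz, we give a black-box reduction from second-order stationarity to static regret, in which the online learner selects the covariance of a random step. With a new matrix learner it uses $O(d\log(2d)\,\delta^{-1}\varepsilon^{-3})$ queries, which is optimal up to the logarithm. All lower bounds hold for every randomized algorithm.

## 1 Introduction

Much of the recent theory of stochastic nonconvex optimization passes through online learning. Cutkosky et al. (2023) obtained optimal stationarity rates by letting an online learner choose the steps. Chen and Hazan (2024) asked for a reduction to static regret, hoping to explain the benefit of adaptive preconditioning. Hu and Simchi-Levi (2026) responded with a conversion in which the learner chooses a preconditioner. Their comparator is the identity, so a learner that never changes its matrix already attains the optimal rate.

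These guarantees concern only the gradient, and they are satisfied at saddle points. The standard stronger target is a point with
$$\|\nabla f(x)\|\le\varepsilon,\qquad \nabla^2f(x)\succeq-\sqrt{\rho\varepsilon}\,I_d. \tag{1}$$
To reach it, an algorithm must discover directions of negative curvature.

With exact gradients, this costs only logarithmic factors in $d$ (Jin et al., 2017). The same holds when each sampled gradient is a Lipschitz function of $x$. The usual oracle model, which is also that of Hu and Simchi-Levi, has no such structure. For that model, with sub-Gaussian noise, the best bound we know of is $\widetilde O(d\varepsilon^{-4})$ (Jin et al., 2021). We know of no earlier lower bound that is polynomial in $d$. This leaves a basic question.

> *How many stochastic gradients are needed to escape saddle points, and can a reduction to static regret attain this number?*

The table gives our bounds for (1). It omits logarithms and problem constants, and $q=p/(p-1)$. The lower bounds take this form when $d=\widetilde\Omega(\varepsilon^{-3/2})$.

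| Noise | Upper bound (Theorem 3) | Lower bound (Theorem 4) |
|---|---|---|
| Bounded variance | $d\,\varepsilon^{-7/2}$ | $d\,\varepsilon^{-7/2}$ |
| Bounded $p$-th moment | $d^{q/2}\varepsilon^{-3/2-q}+\sqrt d\,\varepsilon^{-7/2}$ | $d^{q/2}\varepsilon^{-3/2-q}$ |
| Bounded or sub-Gaussian | $\sqrt d\,\varepsilon^{-7/2}$ | $\sqrt d\,\varepsilon^{-5/2}$ |

Nearly dimension-free escape is therefore impossible, even with bounded noise. The exponent of $d$ is tight in every row. For each finite $p$, the bounds match in all parameters once $d$ is polynomially large. For bounded noise, a gap of $\sigma/\varepsilon$ remains.

The variance-only rate does not require smoothness. We give a conversion for Lipschitz objectives in which the learner selects the mean and covariance of a Gaussian step. Its guarantee depends on the noise only through static regret (Theorem 1). A suitable learner makes it optimal up to one logarithm (Theorems 2 and 4).

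## 2 Related Work

**Escaping saddle points.** Criterion (1) goes back to Nesterov and Polyak (2006). Ge et al. (2015) proved a polynomial bound for noisy stochastic gradient descent, and Jin et al. (2021) made the dependence on $d$ linear. The nearly dimension-free results of Xu et al. (2018), Allen-Zhu and Li (2018), and Fang et al. (2019) assume smooth sample functions. Arjevani et al. (2020) give upper and lower bounds when stochastic Hessian information is available. From this literature we borrow the use of gradient differences to search for curvature, and the comparison of two exact trajectories. Guan and So (2026) study Goldstein-type second-order conditions for functions with Lipschitz gradients.

**Online-to-nonconvex conversion.** Zhang et al. (2020) gave dimension-free rates for Goldstein stationarity. Cutkosky et al. (2023) established the optimal stochastic rates $\delta^{-1}\varepsilon^{-3}$ and, under a Lipschitz Hessian, $\varepsilon^{-7/2}$. Kornowski (2026) showed that the former remains optimal for zero-respecting methods with exact gradients. Our conversion extends the random-segment identity of Cutkosky et al. to Gaussian steps. Epochs that end by jumping to a random proposal also appear in Buzaglo and Kornowski (2026).

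**Online learning with matrices.** Our learner uses the potential of matrix exponentiated gradient (Tsuda et al., 2005). Its feedback is one noisy matrix-vector product, whereas bandit PCA (Kotłowski and Neu, 2019) has scalar feedback. Its update relies on the positive definiteness of $\tanh(x)/x$, which is familiar from matrix means (Bhatia and Parthasarathy, 2000) and quantum belief propagation (Hastings, 2007).

**Oracle lower bounds.** We build on the hidden chains of Carmon et al. (2020) and the rarely informative oracles of Arjevani et al. (2023). The surrogate-interaction argument follows the presentation of Hu and Simchi-Levi (2026). The new feature is that each link of our chain is a localized saddle, whose gradient signal has size $d^{-1/2}$.

## 3 Notations and Paper Structure

We write $\|\cdot\|$ for Euclidean and operator norms, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. For symmetric $A$, let $\lambda_-(A)=\max\{0,-\lambda_{\min}(A)\}$. The letters $c,C$ denote positive universal constants that may change between occurrences.

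Section 4 states the model. Sections 5 and 6 present the conversion and its guarantee. Section 7 treats smooth objectives, and Section 8 gives the lower bounds. Complete proofs are in the appendices.

## 4 Problem Setup

We minimize $f:\mathbb R^d\to\mathbb R$ from a point $x_1$, under one of the following two assumptions.

**Assumption 1 (nonsmooth).** $f$ is $L$-Lipschitz and $f(x_1)-\inf f\le M$.

**Assumption 2 (smooth).** $\nabla f$ is $\beta$-Lipschitz, $\nabla^2f$ is $\rho$-Lipschitz, and $f(x_1)-\inf f\le M$.

The only access to $f$ is the following oracle.

**Assumption 3.** A query at $x$ returns a fresh draw $\mathcal O(x)$ from a law that depends only on $x$. For a given $p\in[2,\infty]$,
$$\mathbb E\,\mathcal O(x)=\nabla f(x),\qquad \big(\mathbb E\|\mathcal O(x)-\nabla f(x)\|^p\big)^{1/p}\le\sigma .$$
For $p=\infty$ the noise is bounded by $\sigma$ almost surely. Under Assumption 1, these conditions are required at almost every $x$.

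We put $q=p/(p-1)\in[1,2]$. In the smooth case, a point satisfying (1) is called *$\varepsilon$-second-order stationary*. In the nonsmooth case we average derivatives near $x$, as in Goldstein-type stationarity.

**Definition 1.** Let $\mathcal M_\delta$ be the set of probability densities $\mu\in W^{1,1}(\mathbb R^d)$ with $\mathbb E_{Z\sim\mu}\|Z\|^2\le\delta^2$. For Lipschitz $f$, the function $f_\mu(x)=\mathbb Ef(x+Z)$ is twice continuously differentiable. Define
$$\Psi_\delta(x)=\inf_{\mu\in\mathcal M_\delta}\Big\{\|\nabla f_\mu(x)\|+\delta\,\lambda_-\big(\nabla^2f_\mu(x)\big)\Big\}.$$

Thus one local average must have both a small gradient and a nearly positive semidefinite Hessian.

The online learner plays on the compact convex set
$$\mathcal K=\{(v,\Sigma):\ \|v\|\le1,\ \Sigma\succeq I_d/d,\ \operatorname{tr}\Sigma\le2\}.$$

**Definition 2.** A learner $\mathcal A$ has static regret at most $\mathscr R_T(\mathcal A)$ if
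$$\mathbb E\sum_{t=1}^T\big(L_t(u_t)-L_t(u)\big)\le\mathscr R_T(\mathcal A)$$
for every fixed $u\in\mathcal K$, on the losses generated by one epoch of Algorithm 1 from any base point.

## 5 Algorithm

In each epoch the learner proposes $T$ Gaussian steps from a common base point. Each proposal is evaluated by one stochastic gradient. The algorithm then takes one of the proposed steps at random.

**Algorithm 1 (second-order conversion).** Set $r=\delta/2$. For $k=1,\dots,K$, start a new copy of $\mathcal A$ and do the following.

1. For $t=1,\dots,T$:
   - Receive $u_t=(v_t,\Sigma_t)\in\mathcal K$ from $\mathcal A$.
   - Draw independent $s_t\sim\mathrm{Unif}[0,1]$, $z_t\sim N(0,I_d)$ and $\zeta_t\sim N(0,I_d/d)$.
   - Query $g_t=\mathcal O\big(x_k+r(s_t^2v_t+s_t\Sigma_t^{1/2}z_t+\sqrt{1-s_t^2}\,\zeta_t)\big)$.
   - Reveal $(s_t,z_t,g_t)$, which specifies the affine loss
$$L_t(v,\Sigma)=2s_t\langle g_t,v\rangle+\langle g_tz_t^\top\Sigma_t^{-1/2},\ \Sigma-I_d/d\rangle .$$
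2. Choose $t$ uniformly and draw $x_{k+1}\sim N\big(x_k+rv_t,\ r^2(\Sigma_t-I_d/d)\big)$.

Output $\hat x=x_k$ for a uniform $k\in\{1,\dots,K\}$.

The matrix in the loss can have norm of order $d\|g_t\|$, and $g_t$ may have only two moments. Clipping can discard the rare large samples that carry the curvature signal. The next learner uses a low-rank update that remains stable for samples of any size.

**Algorithm 2 (learner).** Let $G^2=L^2+\sigma^2$ and $\eta=\sqrt{2\log(2d)/(21dG^2T)}$. Start from $(v,\Sigma)=(0,I_d/d)$. On receiving $(s,z,g)$:

1. Replace $v$ by the projection of $v-sg/(G\sqrt T)$ onto the unit ball.
2. Draw $\omega$ from the law in Lemma A.1 and $\varphi\sim\mathrm{Unif}[0,2\pi]$. Set $\Phi=\cos(\omega\log\Sigma+\varphi I_d)$.
3. Set $w=\eta\Sigma^{-1/2}\Phi g$, $\bar z=\Phi z$, and
$$Y=I_d+w\bar z^\top+\bar zw^\top+2\|w\|^2\bar z\bar z^\top,\qquad \widetilde\Sigma=\Sigma^{1/2}Y^{-1}\Sigma^{1/2}.$$
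4. Replace $\Sigma$ by the feasible matrix $X$ that minimizes
$$D(X\Vert\widetilde\Sigma)=\operatorname{tr}(X\log X-X\log\widetilde\Sigma-X+\widetilde\Sigma).$$

The random matrix $\Phi$ makes the expected update agree, to first order, with matrix exponentiated gradient. This holds even when the loss matrices do not commute.

## 6 Theoretical Guarantee

**Theorem 1.** Under Assumptions 1 and 3, Algorithm 1 with any learner $\mathcal A$ satisfies
$$\mathbb E\,\Psi_\delta(\hat x)\le\frac{8(M+L\delta)}{\delta K}+\frac{4\,\mathscr R_T(\mathcal A)}T .$$

There is no separate variance term. This is consistent with the lower bound of Hu and Simchi-Levi (2026), because our comparator depends on the objective and the base point. Unlike their conversion, ours restarts the learner.

**Theorem 2.** Algorithm 2 has regret at most $16G\sqrt{dT\log(2d)}$. Consequently, for $\varepsilon\le L$, Algorithm 1 attains $\mathbb E\Psi_\delta(\hat x)\le\varepsilon$ with
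$$O\left(\frac{d\log(2d)\,(M+L\delta)(L^2+\sigma^2)}{\delta\varepsilon^3}\right)$$
stochastic gradients.

**Proof sketch.** Gaussian interpolation shows that the expected loss of a proposal is the change it causes in a fixed smoothing of $f$, divided by $r$. If $\Psi_\delta(x_k)$ is large, the minimax theorem supplies one comparator that has negative loss against every local average. Static regret transfers this advantage to the proposals. For Theorem 2, the second-order terms increase the matrix relative entropy by only $O(\eta^2dG^2)$ per step. Appendix B gives the details.

## 7 From Bounded Variance to Lighter Tails for Smooth Objectives

When the Hessian is Lipschitz, lighter tails reduce the dependence on $d$. No bound on the gradient is needed.

**Theorem 3.** Let Assumptions 2 and 3 hold, with $\sigma\ge\max\{\varepsilon,\beta\sqrt{\varepsilon/\rho}\}$. Algorithm 3 returns an $\varepsilon$-second-order stationary point with probability at least $9/10$, using
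$$O\left(\Big(1+\frac{M\sqrt\rho}{\varepsilon^{3/2}}\Big)\left[\Big(\frac{\sigma\sqrt d}{\varepsilon}\Big)^{q}+\frac{\sigma^2\sqrt d}{\varepsilon^2}\right]\log^7(2d)\right)$$
stochastic gradients.

For fixed $\sigma>0$, the condition on $\sigma$ holds for all small $\varepsilon$. Otherwise one may enlarge $\sigma$. If the norm of the noise is sub-Gaussian, taking $p=2+\log d$ gives $\widetilde O(\sqrt d\,\varepsilon^{-7/2})$.

The difficulty is that noise whose law depends on the position can hold an iterate near the stable manifold of a saddle. To prevent this, we run four particles from one random starting point and give each an independent copy of the others' noise. If all four stay near the saddle, then an isotropic martingale in $\mathbb R^4$ must enter a small ball. Transience makes this unlikely.

To state the algorithm, put $\varepsilon'=\varepsilon/9$. Measure lengths in units of $\sqrt{\varepsilon'/\rho}$ and gradients in units of $\varepsilon'$. In these units $\rho=1$ and $\sigma\ge\max\{1,\beta\}$. It suffices to find a point with $\|\nabla f\|\le9$ and $\nabla^2f\succeq-3I_d$. Set
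$$\theta=10^{-4},\quad Q=\frac{8\sqrt d}{\theta^2},\quad \tau=2\log Q,\quad r=\frac\theta\tau,\quad \Gamma=\frac{\theta^2r^2}{\tau},\quad T=\Big\lceil\Big(\frac{10\sigma}{\theta\Gamma}\Big)^2\Big\rceil .$$
Let $n$ be the least positive integer such that $\eta=\tau/n$ and $B=2\sigma(280n)^{1/p}$ satisfy
$$8Qn\eta^2\sigma^2\le\theta r^2,\qquad Q\eta B\le\theta^2r. \tag{2}$$

**Algorithm 3.** For $k=1,\dots,K=\lceil M/(\theta\Gamma)\rceil$, perform two phases.

1. *Descent.* Run the learner of Lemma A.3 on the unit ball for $T$ rounds. When it plays $v_t$, give it the loss vector $\mathcal O(x_k+s_tv_t)$, where $s_t\sim\mathrm{Unif}[0,1]$. Let $\bar x_k$ be the average query point. Set $x_k'=x_k+v_t$ for a uniform $t$.
2. *Escape.* Let $\hat\psi(y)=\mathcal O(x_k'+y)-\mathcal O(x_k')$. Start $y_0^1=\dots=y_0^4$ at a uniform point on the sphere of radius $\theta^2r$. For $0\le t<n$, update
$$y^i_{t+1}=y^i_t-\eta\Big[\hat\psi(y_t^i)+\sum_{j\ne i}\frac{\hat\psi'(y_t^j)-\hat\psi''(y_t^j)}{\sqrt2}\Big].$$
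Here $\hat\psi'$ and $\hat\psi''$ are further copies of $\hat\psi$, and every occurrence, for every $i$, uses fresh queries. Stop at the first time $S$ at which some $\|y^i_S\|>\theta r$, with $S=\infty$ if there is none. Choose $t\in\{0,\dots,n-1\}$, an index $i$ and a sign uniformly. Set $x_{k+1}=x_k'\pm y_t^i$ if $t<S$, and $x_{k+1}=x_k'$ otherwise.

Output $\bar x_k$ for a uniform $k$.

The proof of Theorem 3 is in Appendix C.

## 8 Lower Bounds: The Dimension Factor Is Unavoidable

**Theorem 4.** Let $p\in[2,\infty]$, $\sigma\ge\varepsilon$ and $d_*=d/\log(2d\sigma/\varepsilon)$.

**(a)** Suppose that $\beta\ge C\sqrt{\rho\varepsilon}$ and $J_*:=\min\{M\sqrt\rho\,\varepsilon^{-3/2},\,d_*\}\ge C$. For every randomized algorithm that makes at most
$$c\,J_*\,(\sigma\sqrt d/\varepsilon)^q \tag{3}$$
queries, there is an instance of Assumptions 2 and 3 on which its output violates (1) with probability at least $3/4$.

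**(b)** Suppose that $J_*:=\min\{M/(\delta\varepsilon),\,L^2/\varepsilon^2,\,d_*\}\ge C$. For every randomized algorithm whose number of queries is at most (3), there is an instance of Assumptions 1 and 3 on which its output has $\Psi_\delta>2\varepsilon$ with probability at least $3/4$.

Part (a) matches Theorem 3 up to logarithms when $d_*\ge M\sqrt\rho\,\varepsilon^{-3/2}$ and $d\ge(\sigma/\varepsilon)^{2(p-2)}$. The second condition is vacuous for $p=2$. For $p=2$, part (b) matches Theorem 2 up to $\log(2d)$ when $\sigma\ge L$, $L\delta\le M\le\delta L^2/\varepsilon$ and $d_*\ge M/(\delta\varepsilon)$.

In normalized units, the hard function has about $J_*$ successive saddles. Each is visible only within constant distance of the span of the directions already found. Inside this region, a query has correlation about $d^{-1/2}$ with the next escape direction. The informative part of the gradient is equally small, so an unbiased oracle can withhold it except with probability about $(\sigma\sqrt d/\varepsilon)^{-q}$. The proof is in Appendix D.

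## 9 Discussion

With bounded variance, second-order stationarity costs a factor $d$ more than first-order stationarity, for smooth and nonsmooth objectives alike. A reduction to static regret over covariance matrices attains this cost in the nonsmooth case. The lower bounds also show that nearly dimension-free escape results need some assumption beyond moment bounds, such as smooth samples.

We have not determined the exponent of $\varepsilon$ for bounded noise, or the complexity when $d$ is much smaller than $M\sqrt\rho\,\varepsilon^{-3/2}$. Our results count oracle calls. Algorithm 2 needs an eigendecomposition in each round, and we have not optimized constants or logarithms.

## A Mathematical Tools

For $a,b>0$, let $\mathfrak m(a,b)=(a-b)/(\log a-\log b)$, with $\mathfrak m(a,a)=a$.

**Lemma A.1.** There is a real random variable $\omega$ such that, for independent $\varphi\sim\mathrm{Unif}[0,2\pi]$ and all $a,b>0$,
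$$\mathbb E[\cos(\omega\log a+\varphi)\cos(\omega\log b+\varphi)]=\frac{\mathfrak m(a,b)}{a+b}.$$

*Proof.* Choose an odd integer $j\ge1$ with probability $8/(\pi j)^2$. Let $\omega$ be a centered Laplace variable with scale $1/(\pi j)$. The partial fraction expansion of $\tanh$ gives
$$\mathbb E\cos(\omega x)=\sum_{j\text{ odd}}\frac8{\pi^2j^2+x^2}=\frac{\tanh(x/2)}{x/2}.$$
The expectation in the lemma is half of this at $x=\log(a/b)$, where $\tanh(x/2)=(a-b)/(a+b)$. ∎

The next two lemmas collect standard facts.

**Lemma A.2** (Bhatia, 1997; Tsuda et al., 2005). Let $X,X'$ be positive definite.

1. We have $\log X'\preceq\log X+\mathcal D_X(X'-X)$, where $\mathcal D_X$ is the derivative of the matrix logarithm at $X$. This linear map preserves the semidefinite order. In an eigenbasis of $X$ with eigenvalues $x_i$, it divides entry $(i,j)$ by $\mathfrak m(x_i,x_j)$.
2. If $X^+$ minimizes $D(\cdot\Vert X)$ over a compact convex set of positive definite matrices, then $0\le D(X^*\Vert X^+)\le D(X^*\Vert X)$ for every $X^*$ in that set.

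**Lemma A.3** (Streeter and McMahan, 2010). On the unit ball, projected online gradient descent with steps $\sqrt2\,(\sum_{j\le t}\|g_j\|^2)^{-1/2}$ satisfies, for every sequence of loss vectors,
$$\sum_t\langle g_t,v_t\rangle\le-\Big\|\sum_tg_t\Big\|+3\Big(\sum_t\|g_t\|^2\Big)^{1/2}.$$

## B Proofs in Section 6

**Proof of Theorem 1.** Let $F(x)=\mathbb Ef(x+r\zeta)$ with $\zeta\sim N(0,I_d/d)$. Then $F(x_1)-\inf F\le M+Lr$.

Condition on the base point $x=x_k$. For $\mu\in\mathcal M_\delta$, define
$$\ell_\mu(v,\Sigma)=\langle\nabla f_\mu(x),v\rangle+\tfrac r2\langle\nabla^2f_\mu(x),\ \Sigma-I_d/d\rangle.$$
For $u=(v,\Sigma)\in\mathcal K$, put
$$\nu_s=N\big(rs^2v,\ r^2(s^2\Sigma+(1-s^2)I_d/d)\big),\qquad \mu(u)=\int_0^12s\,\nu_s\,ds.$$
Each $\nu_s$ has covariance at least $r^2I_d/d$ and second moment at most $3r^2$. Hence $\mu(u)\in\mathcal M_\delta$.

Differentiating with respect to the Gaussian mean and covariance gives
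$$\frac d{ds}f_{\nu_s}(x)=2sr\langle\nabla f_{\nu_s}(x),v\rangle+sr^2\langle\nabla^2f_{\nu_s}(x),\Sigma-I_d/d\rangle.$$
Let $x^+\sim N(x+rv,r^2(\Sigma-I_d/d))$. Then $f_{\nu_0}(x)=F(x)$ and $f_{\nu_1}(x)=\mathbb EF(x^+)$. Integration yields
$$\mathbb EF(x^+)-F(x)=r\,\ell_{\mu(u)}(u). \tag{4}$$

Write $\mu_t=\mu(u_t)$, and let $\mathbb E_t$ condition on the history including $u_t$. Given $s_t=s$, the displacement of the query has law $\nu_s$. By Gaussian integration by parts, the conditional mean of $g_tz_t^\top$ is $rs\nabla^2f_{\nu_s}(x)\Sigma_t^{1/2}$. Averaging over $s$, we obtain
$$\mathbb E_t[2s_tg_t]=\nabla f_{\mu_t}(x),\qquad \mathbb E_t[g_tz_t^\top]=H_t\Sigma_t^{1/2},\qquad H_t:=\tfrac r2\nabla^2f_{\mu_t}(x). \tag{5}$$
In particular, $\mathbb E_tL_t=\ell_{\mu_t}$.

The matrices $\Sigma-I_d/d$ range over all positive semidefinite matrices of trace at most one. Therefore
$$\min_{u\in\mathcal K}\ell_\mu(u)=-\|\nabla f_\mu(x)\|-\tfrac\delta4\lambda_-(\nabla^2f_\mu(x))\le-\tfrac14\Psi_\delta(x).$$
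The pairs $(\nabla f_\mu(x),\nabla^2f_\mu(x))$ form a convex set, and $\mathcal K$ is compact and convex. By Sion's minimax theorem, a single $u^*\in\mathcal K$ satisfies $\ell_\mu(u^*)\le-\Psi_\delta(x)/4$ for all $\mu\in\mathcal M_\delta$.

This comparator is fixed once $x$ is given. Thus (4), (5) and Definition 2 imply
$$\mathbb EF(x_{k+1})-F(x)=\frac rT\,\mathbb E\sum_tL_t(u_t)\le r\Big(-\frac{\Psi_\delta(x)}4+\frac{\mathscr R_T(\mathcal A)}T\Big).$$
Summing over $k$ proves the theorem. ∎

The next lemma controls the update of Algorithm 2 without any bound on its size.

**Lemma B.1.** For any vectors $w,\bar z$, let $S=w\bar z^\top+\bar zw^\top$. Then $Y=I_d+S+2\|w\|^2\bar z\bar z^\top$ is positive definite, and
$$Y^{-1}\preceq I_d-S+7\|\bar z\|^2ww^\top+5\|w\|^2\bar z\bar z^\top.$$

*Proof.* Put $a=\|w\|^2$, $b=\|\bar z\|^2$, $t=\langle w,\bar z\rangle$ and $\Delta=ab+(1+t)^2$. Since $t^2\le ab$, we have $\Delta\ge\max\{1/2,ab\}$.

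The identity $Y=(I_d+\bar zw^\top)(I_d+w\bar z^\top)+a\bar z\bar z^\top$ shows that $Y\succeq0$. The Woodbury formula shows that $Y$ is invertible, with
$$Y^{-1}=I_d-S+\kappa S+\frac{b\,ww^\top-a\,\bar z\bar z^\top}\Delta,\qquad \kappa=\frac{ab+t+t^2}\Delta.$$
Here $|\kappa|\le(\sqrt{ab}+2ab)/\Delta\le5\sqrt{ab}$. To finish, use $\pm\sqrt{ab}\,S\preceq b\,ww^\top+a\,\bar z\bar z^\top$ and $1/\Delta\le2$. ∎

**Proof of Theorem 2.** The vector part is online gradient descent with step $1/(2G\sqrt T)$ on the loss vectors $2s_tg_t$. Their second moments are at most $4G^2$, so its expected regret is at most $2G\sqrt T$.

For the matrix part, fix a feasible $\Sigma^*$, condition on the history, and drop the index $t$. Work in an eigenbasis of $\Sigma$, with eigenvalues $\lambda_i$, and let $S$ be as in Lemma B.1. The matrix $\Phi$ is diagonal and independent of $(g,z)$. By (5) and Lemma A.1,
$$\mathbb ES_{ij}=\eta H_{ij}\frac{\mathfrak m(\lambda_i,\lambda_j)}{\lambda_i+\lambda_j}\left(\sqrt{\frac{\lambda_j}{\lambda_i}}+\sqrt{\frac{\lambda_i}{\lambda_j}}\right)=\eta H_{ij}\frac{\mathfrak m(\lambda_i,\lambda_j)}{\sqrt{\lambda_i\lambda_j}}. \tag{6}$$

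Let $\alpha=\eta^2dG^2$. We have $\|\Phi\|\le1$, $\Sigma^{-1}\preceq dI_d$ and $\mathbb E[\|g\|^2\mid z,\Phi]\le G^2$. These facts give
$$\mathbb E[\|w\|^2\bar z\bar z^\top]\preceq\alpha I_d,\qquad \mathbb E[\|\bar z\|^2w^\top\Sigma w]\le\alpha. \tag{7}$$

Apply Lemma A.2(1) with $X=\Sigma^{-1}$ and $X'=\widetilde\Sigma^{-1}=\Sigma^{-1/2}Y\Sigma^{-1/2}$. The map $\mathcal D_X$ multiplies entry $(i,j)$ by $\lambda_i\lambda_j/\mathfrak m(\lambda_i,\lambda_j)$, and $\mathcal D_X(X)=I_d$. Hence (6) and (7) yield
$$\mathbb E[-\log\widetilde\Sigma]\preceq-\log\Sigma+\eta H+2\alpha I_d.$$
Lemma B.1, together with (6), (7) and $\operatorname{tr}\Sigma\le2$, gives
$$\mathbb E\operatorname{tr}\widetilde\Sigma=\mathbb E\operatorname{tr}(\Sigma Y^{-1})\le\operatorname{tr}\Sigma-\eta\langle H,\Sigma\rangle+17\alpha.$$
Combining these bounds with Lemma A.2(2) and $\operatorname{tr}\Sigma^*\le2$, we get
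$$\mathbb E_tD(\Sigma^*\Vert\Sigma_{t+1})\le D(\Sigma^*\Vert\Sigma_t)-\eta\langle H_t,\Sigma_t-\Sigma^*\rangle+21\alpha.$$

Since $D(\Sigma^*\Vert I_d/d)\le2\log(2d)$, the expected matrix regret is at most
$$\frac{2\log(2d)}\eta+21\eta dG^2T\le13G\sqrt{dT\log(2d)}.$$
Adding the vector regret proves the first claim. For the second, take $K=\lceil16(M+L\delta)/(\delta\varepsilon)\rceil$ and $T=\lceil128^2G^2d\log(2d)/\varepsilon^2\rceil$ in Theorem 1. ∎

## C Proofs in Section 7

We use the normalized units of Section 7. For one escape phase, condition on $x=x_k'$ and write
$$H=\nabla^2f(x),\qquad \psi(y)=\nabla f(x+y)-\nabla f(x).$$
The Jacobian $\nabla\psi$ is $1$-Lipschitz and equals $H$ at zero. The noise in $\hat\psi$ has variance at most $2\sigma^2$ and $L^p$ norm at most $2\sigma$. Condition (2) implies $\eta\max\{1,\beta\}\le1/2$.

**Lemma C.1.** If $\lambda_{\min}(H)\le-1$, then $\mathbb P(S\le n)\ge1/16$.

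*Proof.* Let $A=I_d-\eta H$. Its eigenvalues lie in $[1/2,\Lambda]$, where $\Lambda=\|A\|\in[1+\eta,3/2]$. Let $u$ be a unit eigenvector for $\Lambda$.

Consider a product $P$ of $k\le n$ matrices, each within $\eta r$ of $A$. Since $n\eta r=\theta$,
$$\|P-A^k\|\le(\Lambda+\eta r)^k-\Lambda^k\le\Lambda^k/2. \tag{8}$$

**Step 1: the exact trajectory escapes.** Let $z_0=y_0^1$ and $z_{t+1}=z_t-\eta\psi(z_t)$. Call $z_0$ *good* if the first time $m$ with $\|z_m\|>r$ satisfies $m\le n$ and $\Lambda^m\le Q$.

Suppose that $|\langle u,z_0\rangle|\ge\theta^2r/(2\sqrt d)$. By the Paley–Zygmund inequality, this event has probability at least $3/16$. Let $z_t'$ be the exact trajectory from the reflection of $z_0$ in $u^\perp$.

If both trajectories stay in the ball of radius $r$ through time $k\le n$, then (8) gives
$$2r\ge\|z_k-z_k'\|\ge\Lambda^k\theta^2r/(2\sqrt d).$$
This means $\Lambda^k\le Q/2$. But $\Lambda^n\ge e^{\tau/2}=Q$, so at least one of the two starting points is good. Reflection preserves the uniform law, so $z_0$ is good with probability at least $3/32$.

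Fix a good $z_0$. From now on, $m$ and $z_0,\dots,z_m$ are deterministic, and $r<\|z_m\|\le2r$.

**Step 2: truncation.** This step is used only in the analysis. The noise $\xi$ in one sample $\hat\psi(y)$ satisfies
$$\mathbb P(\|\xi\|>B)\le\frac1{280n},\qquad \mathbb E\big[\|\xi\|\mathbf 1_{\{\|\xi\|>B\}}\big]\le\frac B{280n}.$$
At every $y$, replace its law by its conditional law given $\|\xi\|\le B$. The phase uses at most $28n$ such samples. The original and modified processes can therefore be coupled to agree with probability at least $9/10$.

Run the modified process, without stopping, up to time $m$. It has the form
$$y^i_{t+1}=y^i_t-\eta\psi(y^i_t)+a^i_t+\nu^i_t,$$
where $\|a_t^i\|\le\eta B/n$ and the $\nu_t^i$ are martingale differences satisfying
$$\|\nu_t^i\|\le7\eta B,\qquad \mathbb E\|\nu_t^i\|^2\le8\eta^2\sigma^2.$$
Given the past, the four vectors $\nu_t^i$ are independent and have the same covariance. Indeed, this covariance is $\eta^2$ times the sum of the modified noise covariances at the four particles.

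Let $\mathcal E$ be the event that $\|y_t^i\|\le\theta r$ for all $i$ and all $t\le m$. We show that $\mathbb P(\mathcal E)\le139\theta$.

**Step 3: linearization on $\mathcal E$.** Fix $i$ and omit it from the notation. Put $e_t=y_t-z_t$. On $\mathcal E$, we have $e_0=0$, $\|e_m\|\le3r$, and
$$e_{t+1}=Ae_t+b_t+a_t+\nu_t,\qquad \|b_t\|\le\eta r\|e_t\|\qquad(t<m).$$

Set $\hat e_t=\Lambda^{-t/2}e_t$ and $\hat A=\Lambda^{-1/2}A$. Let $P_-$ be the spectral projection of $\hat A$ for eigenvalues at most one, and let $P_+=I_d-P_-$. As in the Lyapunov–Perron method, solve forward from time $0$ on $P_-$ and backward from time $m$ on $P_+$:
$$\hat e_t=\hat A^{t-m}P_+\hat e_m+\sum_{j<m}G_{tj}\Lambda^{-(j+1)/2}(b_j+a_j+\nu_j).$$
Here $G_{tj}=\hat A^{t-1-j}P_-$ for $j<t$, and $G_{tj}=-\hat A^{t-1-j}P_+$ for $j\ge t$. All these matrices are deterministic contractions.

Define $X_t=\sum_{j<m}G_{tj}\Lambda^{-(j+1)/2}\nu_j$. For a sequence, write $|X|_*^2=n^{-1}\sum_{t<m}\|X_t\|^2$. Orthogonality of martingale differences gives $\mathbb E|X|_*^2\le8n\eta^2\sigma^2$. By (2) and Markov's inequality, $Q|X|_*^2\le r^2$ holds for all four particles outside an event of probability $4\theta$. We exclude that event.

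Since $\sum_{j<m}\eta r\|\hat e_j\|\le\theta|\hat e|_*$, the representation of $\hat e_t$ implies
$$|\hat e|_*\le\|\hat e_m\|+\theta|\hat e|_*+\eta B+|X|_*.$$
Using $\Lambda^m\le Q$ and (2), we conclude that
$$\Lambda^m|\hat e|_*^2\le12\big(9r^2+Q\eta^2B^2+Q|X|_*^2\big)\le132r^2. \tag{9}$$

Now linearize along the exact trajectory:
$$e_{t+1}=(I_d-\eta\nabla\psi(z_t))e_t+b_t'+a_t+\nu_t,\qquad \|b_t'\|\le\eta\|e_t\|^2/2.$$
Let $U_t$ be the ordered product of the matrices $I_d-\eta\nabla\psi(z_j)$ over $t<j<m$. It is deterministic, and (8) gives $\|U_t\|\le2\Lambda^{m-t}$. Hence
$$\Big\|e_m-\sum_{t<m}U_t\nu_t\Big\|\le2Q\eta B+\tau\Lambda^m|\hat e|_*^2\le134\,\theta r. \tag{10}$$

**Step 4: transience.** Define a martingale $N_t\in\mathbb R^4$ by
$$N_t^i=\|z_m\|+\sum_{j<t}\Big\langle\frac{z_m}{\|z_m\|},\ U_j\nu_j^i\Big\rangle.$$
It starts with $\|N_0\|\ge2r$. If $\mathcal E$ and (10) hold, then $|N_m^i|\le135\theta r$ for each $i$, so $\|N_m\|\le270\theta r$.

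By Step 2, each increment $h$ has conditional covariance $vI_4$ for some scalar $v\ge0$. Also, $\|h\|\le28Q\eta B\le28\theta^2r$. Whenever $\|w\|>270\theta r$, we thus have $\|h\|\le\|w\|/16$.

The generating series of the Legendre polynomials, which are bounded by one on $[-1,1]$, then gives
$$\frac1{\|w+h\|}\le\frac1{\|w\|}-\frac{\langle w,h\rangle}{\|w\|^3}+\frac{3\langle w/\|w\|,h\rangle^2-\|h\|^2}{2\|w\|^3}+\frac{2\|h\|^3}{\|w\|^4}.$$
The linear term has conditional mean zero. The quadratic term has mean $-v/(2\|w\|^3)$, and the last term has mean at most $v/(2\|w\|^3)$.

So $1/\|N_t\|$, stopped on entering the ball of radius $270\theta r$, is a nonnegative supermartingale. The probability of entering this ball is at most $135\theta$. It follows that $\mathbb P(\mathcal E)\le139\theta$.

For a good starting point, the original process therefore stops by time $n$ with probability at least $9/10-139\theta>2/3$. Multiplying by $3/32$ completes the proof. ∎

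**Lemma C.2.** The escape phase satisfies
$$\mathbb Ef(x_{k+1})-f(x)\le-\frac\Gamma{256}\mathbf 1_{\{\lambda_{\min}(H)\le-1\}}+\theta\Gamma.$$

*Proof.* Let $r_1=\theta r$, so that $\Gamma=r_1^2/\tau$ and $\tau r_1=\theta^2$. Put $V=\mathbb E[\langle y_t^i,Hy_t^i\rangle\mathbf 1_{\{t<S\}}]$, with $t$ and $i$ uniform.

Before time $S$, each particle satisfies $\langle y,\psi(y)\rangle\ge\langle y,Hy\rangle-r_1^3/2$ and $\|\psi(y)\|\le\sigma$. Expanding the squared norms and summing over time gives
$$\frac{r_1^2}4\mathbb P(S\le n)\le\frac14\sum_i\mathbb E\|y^i_{S\wedge n}\|^2\le\theta^2r_1^2-2\tau V+\tau r_1^3+9n\eta^2\sigma^2.$$
The random sign removes the linear Taylor term, so $\mathbb Ef(x_{k+1})-f(x)\le V/2+r_1^3/6$. By (2), $n\eta^2\sigma^2\le\theta r_1^2/64$. Therefore
$$\mathbb Ef(x_{k+1})-f(x)\le-\frac\Gamma{16}\mathbb P(S\le n)+\theta\Gamma.$$
Now apply Lemma C.1. ∎

**Proof of Theorem 3.** Condition on $x_k$. Let $h_k$ be the average of the true gradients at the query points of the descent phase. These points lie within distance one of $x_k$. Taylor's formula and $\beta\le\sigma$ give
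$$\|\nabla f(\bar x_k)-h_k\|\le\tfrac12,\qquad \|\nabla f(x_k)\|\le\|h_k\|+\sigma.$$

Each sample $g_t$ has root mean square at most $\|\nabla f(x_k)\|+2\sigma$. The average of the samples differs from $h_k$ by at most $\sigma/\sqrt T$ in expectation. Integration along the segment gives $\mathbb E\langle g_t,v_t\rangle=\mathbb Ef(x_k+v_t)-f(x_k)$. By Lemma A.3,
$$\mathbb Ef(x_k')-f(x_k)\le-\mathbb E\|h_k\|+\frac{3\mathbb E\|h_k\|+10\sigma}{\sqrt T}\le-\tfrac12\mathbb E\|h_k\|+\theta\Gamma.$$

Add Lemma C.2 and sum over the iterations. For uniform $k$, we obtain
$$\tfrac12\mathbb E\|h_k\|+\frac\Gamma{256}\,\mathbb P\big(\lambda_{\min}(\nabla^2f(x_k'))\le-1\big)\le\frac MK+2\theta\Gamma\le3\theta\Gamma.$$
Except with probability $768\theta+6\theta\Gamma<1/10$, we therefore have $\|h_k\|\le1$ and $\nabla^2f(x_k')\succeq-I_d$. Since $\|\bar x_k-x_k'\|\le2$, it follows that $\|\nabla f(\bar x_k)\|\le3/2$ and $\nabla^2f(\bar x_k)\succeq-3I_d$.

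Finally, $K=O(1+M\tau^3)$ and $T=O(\sigma^2\tau^6)$. Condition (2) gives $n=O\big(\tau^4[\sigma^2\sqrt d+(\sigma\sqrt d)^q]\big)$. There are at most $K(T+56n)$ queries. Using $\tau^2=O(\sqrt d)$ and restoring units proves the bound. ∎

## D Proofs in Section 8

We may assume $x_1=0$. We first construct a normalized instance, then analyze the interaction with it, and finally rescale.

**The objective.** Fix the following infinitely differentiable functions.

- An even function $W$ with $W(t)=t^2$ for $|t|\le1$ and $|t|\ge5$, and $W(t)=-t^2$ for $3\le|t|\le4$. We require $W(t)\ge-t^2$ on $[0,3]$. We also require that the only critical point of $W$ in $(0,4]$ is a nondegenerate maximum.
- The functions $w(t)=W(t)-t^2$ and $b(t)=(W(t)+t^2)\mathbf 1_{\{|t|\le3\}}\ge0$.
- An even function $a$ that equals $0$ on $[0,3]$, equals $1$ on $[4,\infty)$, and is nondecreasing in between.
- A nonincreasing $\chi$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$.
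- A function $h$ with $h'>0$, $h(s)=s$ for $s\le1$, and $h(s)=2\sqrt s$ for $s\ge2$.

Let $u_1,\dots,u_J\in\mathbb R^d$ be orthonormal, and write $t_j=\langle u_j,x\rangle$. Let $\Pi_j$ be the projection onto the orthogonal complement of $u_1,\dots,u_j$. With the convention $a(t_0)=1$, define
$$c_j(x)=a(t_{j-1})\,b(t_j)\,\chi(\|\Pi_jx\|^2),\qquad P_k(x)=\sum_{j\le k}\big(w(t_j)-c_j(x)\big).$$
For $R=C_0\sqrt J$, with $C_0$ a large universal constant, put
$$F_k(x)=R^2h(\|x\|^2/R^2)+\chi(\|x\|^2/R^2)P_k(x),\qquad F=F_J.$$
The function $F_k$ depends only on $u_1,\dots,u_k$. Let $k(x)$ be the largest index with $|t_k|>1$, or zero if there is none.

**Lemma D.1.** There are universal constants $c_0,C_1>0$ with the following properties.

1. $F(0)-\inf F\le C_1J$ and $\|\nabla F\|\le C_1\sqrt J$. Both $\nabla F$ and $\nabla^2F$ are $C_1$-Lipschitz.
2. If $\|x\|>R$ or $|t_J|\le1$, then $\|\nabla F(x)\|\ge c_0$ or $\lambda_{\min}(\nabla^2F(x))\le-c_0$.

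*Proof.* If $c_j(x)\ne0$, then $|t_i|<3$ for every $i\ge j$, so all later terms $c_{j'}(x)$ vanish. Thus the sets $\{c_j\ne0\}$ are disjoint. On the support of $c_j$ we have $\|\Pi_jx\|\le1$, so its derivatives up to order three are universally bounded.

The sum of the terms $w(t_j)$ is separable. Hence $|P_J|\le CJ$, $\|\nabla P_J\|\le C\sqrt J$, and the second and third derivatives of $P_J$ have norm at most $C$. Part 1 follows from the product rule and $R\ge\sqrt J$.

For part 2, first let $\|x\|^2\ge R^2/2$. The first summand of $F$ has gradient norm at least $cR$. The second has gradient norm at most $C\sqrt J$, with $C$ independent of $C_0\ge1$. For large $C_0$, this gives $\|\nabla F(x)\|\ge1$.

Otherwise $F=\|\cdot\|^2+P_J$ near $x$, and $k=k(x)<J$. Set $j=k+1$ if $k=0$ or $|t_k|\ge3$, and set $j=k$ in the remaining case. Then $|t_j|<3$.

Every $c_i$ with $i\ne j$ vanishes to infinite order at $x$, and so does every $w(t_i)$ with $i>j$. Writing $y=\Pi_jx$, the derivatives of $F$ at $x$ are therefore those of
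$$\sum_{i\le j}W(t_i)+\|y\|^2-a(t_{j-1})\,b(t_j)\,\chi(\|y\|^2).$$
There are three cases.

- If $\|y\|^2\ge1/2$, the gradient with respect to $y$ is $2y(1-ab\chi')$. Its norm is at least one, because $\chi'\le0$.
- If $j\ge2$ and $3\le|t_{j-1}|\le4$, the derivative with respect to $|t_{j-1}|$ is at most $-6$.
- Otherwise $\chi=1$ and $a(t_{j-1})\in\{0,1\}$. Along $u_j$, the function is a constant plus $W(t_j)$ or $-t_j^2$. If $j=k+1$, then $a(t_{j-1})=1$, so the second derivative is $-2$. If $j=k$, then $|t_j|\in[1,3]$. On this compact interval, each of the two functions has, at every point, a first derivative of magnitude at least $c_0$ or a second derivative at most $-c_0$. ∎

**The oracle.** Fix a noise level $\sigma_0>0$. For $k<J$, let
$$D_k(x)=-\nabla\big[\chi(\|x\|^2/R^2)\,c_{k+1}(x)\big],$$
and put $D_J=0$. For $k=k(x)$, we have $\nabla F(x)=\nabla F_k(x)+D_k(x)$. Since $|b(t)|+|b'(t)|\le C|t|$,
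$$\|D_k(x)\|\le C\,|t_{k+1}|\,\mathbf 1_{\{\|\Pi_kx\|^2\le10\}}. \tag{11}$$

Let $\pi_k(x)=\min\{1,(\|D_k(x)\|/\sigma_0)^q\}$. For $U\sim\mathrm{Unif}[0,1]$, define
$$\mathcal O_k(x;U)=\begin{cases}\nabla F_k(x)+D_k(x)/\pi_k(x),&U<\pi_k(x),\\ \nabla F_k(x),&\text{otherwise}.\end{cases}$$
The oracle returns $\mathcal O_{k(x)}(x;U)$ with a fresh $U$. It is unbiased, and it is exact when $\pi_k\in\{0,1\}$.

Otherwise, for finite $p\ge2$, the $p$-th moment of its noise is
$$\|D_k\|^p\,\pi_k^{1-p}(1-\pi_k)\big[(1-\pi_k)^{p-1}+\pi_k^{p-1}\big]\le\|D_k\|^p\pi_k^{1-p}=\sigma_0^p.$$
For $p=\infty$, the noise has norm at most $\|D_k\|/\pi_k=\sigma_0$.

**Lemma D.2.** Suppose that $N\le cJ(\sigma_0\sqrt d)^q$ and $d\ge CJ\log(2J(N+1))$. For every algorithm making $N$ queries, there is a choice of $u_1,\dots,u_J$ such that, with probability at least $3/4$, its output satisfies $\|x\|>R$ or $|t_J|\le1$.

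*Proof.* Draw the orthonormal vectors uniformly at random. Treat the output as an additional, unanswered query.

*A surrogate interaction.* The surrogate proceeds through stages $j=0,\dots,J$. At the $l$-th query $x$ of stage $j$, it finds the largest $k\le j$ with $|t_k|>1$, taking $k=0$ if there is none. It returns $\mathcal O_k(x;U_{j,l})$, where the $U_{j,l}$ are independent and uniform. The stage ends if $k=j$ and $U_{j,l}<\pi_j(x)$.

By induction, the history at the start of stage $j$ depends on the hidden vectors only through $u_1,\dots,u_j$.

If stage $j$ is reached, define its *virtual queries* $x_{j,1},x_{j,2},\dots$ by continuing the algorithm as though the stage never ended. That is, answer with $\nabla F_j(x)$ whenever $k=j$. The actual queries of the stage are an initial segment of the virtual ones.

Moreover, $x_{j,l}$ is determined by the algorithm's seed, by $u_1,\dots,u_j$, and by the uniform variables preceding $U_{j,l}$. Given these data, each $u_i$ with $i>j$ is uniform on the unit sphere of a space of dimension $d-j\ge d/2$.

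*Agreement with the real oracle.* Let $\mathcal B$ be the event that some virtual query $x_{j,l}$ has norm at most $R$ and satisfies $|\langle u_i,x_{j,l}\rangle|>1$ for some $i>j$. The spherical cap bound gives
$$\mathbb P(\mathcal B)\le2J^2(N+1)e^{-d/(4R^2)}\le1/8.$$
Outside $\mathcal B$, the surrogate uses the index $k(x)$ at every query with $\|x\|\le R$. When $\|x\|>R$, all the oracles $\mathcal O_k$ coincide. Thus the real and surrogate interactions can be coupled to agree outside $\mathcal B$.

*Length of the stages.* By (11) and Jensen's inequality, using $q\le2$,
$$\mathbb P\big(U_{j,l}<\pi_j(x_{j,l})\big)\le\Big(\frac C{\sigma_0}\Big)^q\Big(\frac{20}d\Big)^{q/2}\le\bar\pi:=C'(\sigma_0\sqrt d)^{-q}.$$
Call a stage *short* if it ends within $1/(16\bar\pi)$ queries. Each stage is short with probability at most $1/16$.

Take $c$ small enough that $N\le J/(32\bar\pi)$. Reaching stage $J$ within $N$ queries then requires at least $J/2$ short stages. By Markov's inequality, this has probability at most $1/8$.

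If stage $J$ is not reached and $\mathcal B$ does not occur, the output has the stated property. Averaging over the hidden vectors yields a fixed choice for which this holds with probability at least $3/4$. ∎

**Proof of Theorem 4.** Let $J=\lfloor c'J_*\rfloor$ for a small universal constant $c'$. For $A,\ell>0$, put $f(x)=A\,F(x/\ell)$ and rescale the oracle accordingly, with $\sigma_0=\sigma\ell/A$.

In both parts we will have $A/\ell=\Theta(\varepsilon)$, so the budget (3) satisfies the first condition of Lemma D.2. For this budget, $\log(2J(N+1))=O(\log(2d\sigma/\varepsilon))$. Hence $J\le c'd_*$ gives the second condition. With probability at least $3/4$, the rescaled output therefore satisfies the conclusion of Lemma D.1(2).

For (a), take $\ell=C_2\sqrt{\varepsilon/\rho}$ and $A=\rho\ell^3/C_1$. The Hessian of $f$ is $\rho$-Lipschitz, and its gradient is $C_2\sqrt{\rho\varepsilon}$-Lipschitz. Its initial gap is at most $C_1AJ\le M$ when $c'$ is small. For large $C_2$, we have $c_0A/\ell>\varepsilon$ and $c_0A/\ell^2>\sqrt{\rho\varepsilon}$. The output thus violates (1).

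For (b), let $\delta_0=\min\{1,c_0/(2C_1)\}$. Averaging against any $\mu\in\mathcal M_{\delta_0}$ changes $\nabla F$ and $\nabla^2F$ by at most $C_1\delta_0\le c_0/2$. So the measure $\Psi_{\delta_0}$ of $F$ is at least $\delta_0c_0/2$ at the rescaled output.

Take $\ell=\delta/\delta_0$ and $A/\ell=6\varepsilon/(\delta_0c_0)$. The measure $\Psi_\delta$ of $f$ is then at least $3\varepsilon$ at the output. The initial gap is $O(\delta\varepsilon J)$ and the Lipschitz constant is $O(\varepsilon\sqrt J)$. For small $c'$, these are at most $M$ and $L$, respectively. ∎
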